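\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[margin=.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\RR}{\mathbb R}
\newcommand{\T}{\top}\newcommand{\cF}{\mathcal F}\newcommand{\cS}{\mathcal S}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bx}{\bm x}\newcommand{\by}{\bm y}\newcommand{\bz}{\bm z}
\newcommand{\bs}{\bm s}\newcommand{\bb}{\bm b}\newcommand{\bv}{\bm v}
\newcommand{\bu}{\bm u}\newcommand{\bw}{\bm w}\newcommand{\be}{\bm e}
\newcommand{\bg}{\bm g}\newcommand{\bt}{\bm t}\newcommand{\bxi}{\bm\xi}
\newcommand{\bA}{\bm A}\newcommand{\bB}{\bm B}\newcommand{\bD}{\bm D}
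\newcommand{\bG}{\bm G}\newcommand{\bI}{\bm I}\newcommand{\bL}{\bm L}
\newcommand{\bM}{\bm M}\newcommand{\bO}{\bm O}\newcommand{\bU}{\bm U}
\newcommand{\hs}{\widehat{\bs}}\newcommand{\hz}{\widehat{\bz}}
\newcommand{\tF}{\widetilde{\cF}}

\begin{document}
\begin{frontmatter}

\title{Sufficient Dimension Reduction with Discrete Covariates:\\
Minimax Rates via a Residualized Stein's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sufficient dimension reduction is often applied to genotypes, indicators and
other discrete covariates. When no covariate is continuous, the subspace of a
multi-index model need not be identified, and Stein's lemma fails. We determine
what discreteness costs. Suppose that the link has H\"older smoothness
$\alpha>1$, that its average derivative has full rank $r$, and that each
covariate moves the indices by at most $\tau$. With $n_\ell$ labels in
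dimension $p$, the minimax error is of order $\sqrt{p/n_\ell}+\tau^\alpha$,
provided that $\alpha\ge r/2$ or that $\tau^{-r}$ covariate vectors are
observed. The second term is the worst-case diameter of the identified set. The
upper bound covers dependent and mixed covariates. It is attained in nearly
linear time by repeatedly residualizing a discrete score function, which has to
be known only to constant accuracy. For binary covariates and all but a
vanishing fraction of subspaces, the same estimator keeps the root-$n$ rate for
exponentially large samples. On the uniform hypercube this lasts until
$n_\ell=2^{(2\alpha/r+o(1))p}$, and no estimator keeps it longer.
\end{abstract}

\begin{highlights}
\item matching upper and lower bounds for dimension reduction without continuous covariates
\item a semi-supervised estimator that needs only a rough estimate of the score
\item a sharp exponential threshold for root-$n$ estimation on the hypercube
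\end{highlights}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Sufficient dimension reduction (SDR) replaces a predictor $\bx\in\RR^p$ by a few
linear combinations $\bB^\T\bx$ that carry its information about a response. For
a response $\by\in\RR^q$, a standard formulation is the multi-index model
\begin{equation}\label{model}
\by=\cF(\bB^\T\bx)+\bm\epsilon,\qquad \EE(\bm\epsilon\mid\bx)=\bm 0,
\end{equation}
where $\bB\in\RR^{p\times r}$ has orthonormal columns and the link $\cF$ is
smooth and unknown. The target is the column space $\cS(\bB)$. For continuous
predictors and independent errors, it is the central subspace (CS).

\citet{tian2026}, building on \citet{tian2025}, estimates $\cS(\bB)$ from the
identity
\begin{equation}\label{eq:stein}
\EE\{\bs(\bx)\by^\T\}=\bB\bM_1,\qquad \bM_1=\EE\{\nabla\cF(\bB^\T\bx)\}\in\RR^{r\times q},
\end{equation}
in which $\bs$ is the negative gradient of the log-density of $\bx$. If the
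responses are diverse enough that $\bM_1$ has rank $r$, one singular value
decomposition recovers the subspace. Related uses of the score appear in
\citet{hardle1989}, \citet{yang2017} and \citet{babichev2018}. All of them need
a density. \citet{tian2026} leaves discrete and categorical covariates open, and
suggests that the concrete score of \citet{meng2022} might extend the method.

The obstacle goes beyond the score. If $\bx$ has finite support, almost every
single direction separates the support points and is therefore sufficient. Only
the smoothness of $\cF$ distinguishes $\cS(\bB)$, and it may not do so exactly.
The question is how closely the data determine $\cS(\bB)$, and whether a
practical estimator can come that close.

Earlier work falls into three groups. The first keeps some covariates
continuous. This is the usual identification condition for index models
\citep{ichimura1993,horowitz1996}, and partial SDR reduces only the continuous
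predictors \citep{chiaromonte2002}. The second group treats fully discrete
designs as partially identified. Non-identification goes back to
\citet{bierens1988}; see \citet{horowitz1998} and, for recent set estimators in
binary response models, \citet{khan2024}. The third group applies a linear
estimator and bounds its bias by a normal approximation. For $r=1$ and
independent coordinates, \citet{ai2014} obtain an error term controlled by the
largest entry of $\bB$, and \citet{goldstein2019} give bounds in terms of Stein
discrepancies. \citet{hall1993} explain why such estimators are nearly unbiased
for most directions. These bounds do not continue to improve with the smoothness
of the link. The recent sharp theory of efficient multi-index learning concerns
Gaussian or spherical designs \citep{damian2025,latourelle2026}; see the survey
of \citet{bruna2025}. We know of no earlier matching upper and lower bounds for
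model \eqref{model} with discrete covariates.

We give such bounds. Let $\tau$ bound the movement of the indices when one
covariate changes level. It can be as small as $\sqrt{r/p}$. For a link of
smoothness $\alpha>1$, the minimax error is
\[
\sqrt{p/n_\ell}+\tau^{\alpha}
\]
under a mild condition on the total sample size (Theorems~\ref{thm:upper}
and~\ref{thm:lower}). The worst case comes from an arithmetic relation among the
entries of $\bB$. For a typical subspace, $\tau^\alpha$ is replaced by a term
exponentially small in $p$, and on the uniform hypercube we locate the sample
size at which root-$n$ estimation ends (Theorem~\ref{thm:generic}).

Substituting a discrete score into \eqref{eq:stein} does not achieve this. In
fact, no fixed weight function satisfies an exact Stein's lemma on a lattice
(Proposition~\ref{prop:no}). We therefore subtract from the score its local
polynomial regression on the current indices. Residualizing is a classical idea
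\citep{robinson1988,ma2012}. The difficulty here is that a fine regression on a
discrete index can reproduce the score and leave no signal. We prove that this
does not happen at bandwidths above a constant multiple of $\tau$, whenever the
discrete Fisher information is bounded. The proof adapts the constancy lemma of
\citet{allard1986} from geometric measure theory.

Section~\ref{sec:method} describes the model and the estimator, and
Section~\ref{sec:theory} states the results. Section~\ref{sec:limits} lists what
remains open. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$
for the operator norm and $\sigma_i(\cdot)$ for the $i$-th largest singular
value. The $j$-th row of $\bB$ is $\bb_j^\T$, and $\bz=\bB^\T\bx$. For matrices
with orthonormal columns, $\dist(\bB,\bB')=\min_{\bO}\|\bB-\bB'\bO\|$, the
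minimum being over orthogonal $\bO$. Put $d=\lceil\alpha\rceil-1$. The norm
$\|\cF\|_{C^\alpha}$ is the largest among the supremum norms of the partial
derivatives of order at most $d$ and the $(\alpha-d)$-H\"older constants of
those of order $d$. We observe $n_\ell$ labeled pairs and $n_u\ge0$ unlabeled
covariates, all independent, and $n=n_\ell+n_u$.

\subsection{The Model}

Each coordinate of $\bx$ is continuous or discrete. The discrete coordinates are
partitioned into blocks, such as the dummies of one categorical variable. Let
$I_j$ be the block containing $j$, with $I_j=\emptyset$ if $x_j$ is continuous.
We call $\bs$ a \emph{score} if there are random vectors $\bxi_j$, supported on
$I_j$ and jointly distributed with $\bx$, such that
\begin{equation}\label{eq:score}
\EE\{s_j(\bx)\phi(\bx)\}=\EE\{\partial_j\phi(\bx+\bxi_j)\},\qquad j=1,\dots,p,
\end{equation}
for all $C^1$ functions $\phi$ such that $\phi$ and $\nabla\phi$ grow at most
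linearly. This is a version of the zero-bias coupling of \citet{goldstein1997}.

For a continuous coordinate, \eqref{eq:score} is integration by parts with
$\bxi_j=\bm0$. Suppose instead that the block $I=I_j$ takes the values $\bm a$
and $\bm a+\be_j$ with positive conditional probability. Then
\[
s_j(\bx)=\frac{\mathbf 1(\bx_I=\bm a+\be_j)}{\PP(\bx_I=\bm a+\be_j\mid\bx_{-I})}
-\frac{\mathbf 1(\bx_I=\bm a)}{\PP(\bx_I=\bm a\mid\bx_{-I})}
\]
satisfies \eqref{eq:score} with $\bxi_j=\bm a+V\be_j-\bx_I$, where $V$ is uniform
on $[0,1]$. This score is determined by probability ratios of neighboring
points, as in concrete score matching. For $\bx$ uniform on $\{-1,1\}^p$, the
same construction gives $\bs(\bx)=\bx$.

The effect of the block of $j$ on the indices is measured by
$\tau_j=(\sum_{k\in I_j}\|\bb_k\|^2)^{1/2}$, which is zero for continuous $j$.
Given $\kappa\in(0,1]$, define
\[
\bar\tau(\bB)=\max_j\tau_j,\qquad
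\tau(\bB)=\min\Big\{t\ge0:\ \sum_{j:\,\tau_j\le t}\bb_j\bb_j^\T\succeq\kappa\bI_r\Big\}.
\]
We call $\tau(\bB)$ the \emph{mesh}. It is at most $\bar\tau(\bB)$, and it is zero
when the continuous covariates alone satisfy the matrix inequality.

The displacement in \eqref{eq:score} makes \eqref{eq:stein} inexact. No other
choice of weights repairs this.

\begin{proposition}[No exact Stein's lemma]\label{prop:no}
Let $\bx$ take finitely many values in $\mathbb Z^p$, where $p\ge2$. Suppose that
$\bw:\mathbb Z^p\to\RR^p$ satisfies $\EE\{\bw(\bx)f(\bb^\T\bx)\}\in\cS(\bb)$ for
all $\bb$ in a nonempty open subset of the unit sphere, and for all
$f(z)=\sin(uz)$ and $f(z)=\cos(uz)$ with $1<u<2$. Then $\bw(\bx)=\bm0$ almost
surely.
\end{proposition}

\subsection{Estimation of the CS}

Let $\hs$ be a working score, fitted on separate covariates. The estimator of
\citet{tian2026} serves as a pilot. Each later step removes from $\hs$ its
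piecewise polynomial regression on the current indices, and forms the
cross-moment of the residual with the response. Unlabeled covariates take part
in this regression. The bandwidth and the largest permitted step both shrink
geometrically. Once the bandwidth is too fine for the design, the remaining
steps are too short to do harm. Hence Algorithm~\ref{alg} does not need to know
$\tau(\bB)$.

\begin{algorithm}[ht]
\caption{Residualized Stein estimator}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data, working score $\hs$, rank $r$, smoothness $\alpha$, constants $\eta_0,c_1>0$.
\STATE Put $\eta_*=\sqrt{p/n_\ell}+n^{-\alpha/r}$,
$T=\max\{0,\lfloor\log_2(\eta_0/\eta_*)\rfloor\}$, $\eta_t=2^{-t}\eta_0$ and
$h_t=c_1\eta_{t-1}^{1/\alpha}$.
\STATE Average $\hs(\bx_i)\by_i^\T$ over $\lfloor n_\ell/2\rfloor$ labeled pairs to
obtain $\widehat\bM$. Let $\bU$ contain its top $r$ left singular vectors. Put
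$\bA=\bU^\T\widehat\bM$, $\widetilde\by_i=(\bA^+)^\T\by_i$ and $\bB_0=\bU$, where
$\bA^+$ is the pseudoinverse.
\FOR{$t=1,\dots,T$}
\STATE Take an unused batch with a fraction $1/\{2(T-t+2)^2\}$ of the labeled and
of the unlabeled data, rounded down. It has $n_t$ labeled points and $N_t$ points in all.
\STATE Group its points by the cube of the grid $h_t\mathbb Z^r$ that contains
$\hz_i=\bB_{t-1}^\T\bx_i$. In each cube, regress $\hs(\bx_i)$ by least squares on
the polynomials of degree at most $d$ in $\hz_i$. Call the residuals $\bw_i$.
\STATE Put $\bm\Gamma_t=(\bI-\bU\bU^\T)\,n_t^{-1}\sum_{i\ \rm labeled}\bw_i\widetilde\by_i^\T$,
with $\bm\Gamma_t=\bm0$ if $n_t=0$.
\STATE Put $\bB_t=\bB_{t-1}+\min\{1,\eta_{t-1}/\|\bm\Gamma_t\|\}\,\bm\Gamma_t$.
\ENDFOR
\RETURN An orthonormal basis $\widehat\bB$ of $\cS(\bB_T)$.
\end{algorithmic}
\end{algorithm}

Every observation is used at most once. Apart from evaluating $\hs$ and sorting
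points into cubes, the cost is $O(np+n_\ell pq+pq^2)$ for fixed $r$ and $\alpha$.

\section{Theoretical Analysis}\label{sec:theory}

We first give an upper bound for general designs, then a matching lower bound,
and finally the result for typical subspaces. Fix $r$, $\alpha>1$, $K\ge1$ and
$\kappa\in(0,1]$. Unless stated otherwise, constants depend only on these four
numbers, and a subscript indicates further dependence. In particular, they do
not depend on $p$ or $q$.

\begin{assumption}[Design]\label{as:design}
The design has a score $\bs$ with $|I_j|\le K$ and $\|\bxi_j\|\le K$ for all $j$.
For every unit vector $\bv$, $\EE(\bv^\T\bx)^8\le K^8$ and
$\EE\{\bv^\T\bs(\bx)\}^2\le K^2$.
\end{assumption}

\begin{assumption}[Link and noise]\label{as:link}
Model \eqref{model} holds with $\|\cF\|_{C^\alpha}\le K$,
$\EE(\|\bm\epsilon\|^2\mid\bx)\le K^2$ and $\sigma_r(\bM_1)\ge\kappa$.
\end{assumption}

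\begin{assumption}[Working score]\label{as:score}
The function $\hs$ is fixed. For every unit vector $\bv$, the sub-Gaussian norm of
$\bv^\T\hs(\bx)$ is at most $K$, and $\EE[\bv^\T\{\hs(\bx)-\bs(\bx)\}]^2\le\zeta^2$.
\end{assumption}

Assumption~\ref{as:design} bounds the Fisher information and allows dependence
among the covariates. Its moment condition refers to approximately centered
covariates. The condition on $\bM_1$ is the response diversity condition of
\citet{tian2026}, after dividing $\by$ by $\sqrt q$. Since the errors need not be
independent of $\bx$, the coordinates of $\by$ may also be bounded
transformations of a single outcome.

\begin{theorem}[Upper bound]\label{thm:upper}
There are positive constants $\eta_0,c_1,\tau_0,\zeta_0$ with the following
property. Suppose that Assumptions~\ref{as:design}--\ref{as:score} hold with
$\zeta\le\zeta_0$ and that $\bar\tau(\bB)\le\tau_0$. For every $\delta\in(0,1)$,
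with probability at least $1-\delta$,
\[
\dist(\widehat\bB,\bB)\le C_\delta\Big\{\sqrt{p/n_\ell}+n^{-\alpha/r}+\tau(\bB)^\alpha\Big\}.
\]
\end{theorem}

\begin{remark}
The score error $\zeta$ does not appear in the bound, whereas it enters the
bound of \citet{tian2026} additively. Constant accuracy is often cheap. For
independent finite-valued covariates with probabilities bounded away from zero,
sample frequencies from $O(p)$ covariate vectors suffice. The same number
suffices for bounded-degree Ising models with bounded fields under Dobrushin's
condition. There one estimates the parameters as in \citet{klivans2017} and
centers the fitted score, and the moment bounds follow from \citet{kulske2003}.
\end{remark}

\begin{corollary}[Identification]\label{cor:id}
Suppose that $(\cF,\bB)$ and $(\cF',\bB')$ both satisfy the conditions of
Theorem~\ref{thm:upper} for the same design, and that
$\cF(\bB^\T\bx)=\cF'(\bB'^\T\bx)$ almost surely. Then
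$\dist(\bB,\bB')\le C\{\tau(\bB)^\alpha+\tau(\bB')^\alpha\}$.
\end{corollary}

For the lower bounds, the \emph{uniform model} has $\bx$ uniform on $\{-1,1\}^p$,
singleton blocks, $q=r$, and independent $N(\bm0,\bI_r)$ errors. We take
$\kappa\le1/4$, and $K$ larger than a constant depending on $r$ and $\alpha$.
Assumptions~\ref{as:design} and~\ref{as:score} then hold with $\hs(\bx)=\bx$ and
$\zeta=0$. The design is known, so unlabeled data carry no information.

\begin{theorem}[Lower bound]\label{thm:lower}
In the uniform model, let $3\sqrt{r/p}\le\tau\le1/3$. Let $\Theta_\tau$ be the set
of pairs $(\cF,\bB)$ that satisfy Assumption~\ref{as:link} and
$\bar\tau(\bB)\le\tau$.
\begin{enumerate}
\item[(a)] Two pairs in $\Theta_\tau$ have the same regression function and
subspaces at distance at least $c\tau^\alpha$.
\item[(b)] For $n_\ell\ge p$, every estimator $\widetilde\bB$ satisfies
\[
\sup_{\Theta_\tau}\PP\Big\{\dist(\widetilde\bB,\bB)\ge c\big(\sqrt{p/n_\ell}+\tau^\alpha\big)\Big\}\ge\frac12 .
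\]
\end{enumerate}
\end{theorem}

The term $n^{-\alpha/r}$ in Theorem~\ref{thm:upper} is negligible if
$\alpha\ge r/2$, which always holds for $r\le2$. It is also negligible if
$n\ge\tau^{-r}$, for which $p^{r/2}$ unlabeled points suffice. In either case the
minimax rate is $\sqrt{p/n_\ell}+\tau^\alpha$ for all small $\tau$ in the range of
Theorem~\ref{thm:lower}. Every $\bB$ in the uniform model has
$\bar\tau(\bB)\ge\sqrt{r/p}$, so the lower end of that range is natural.

\begin{remark}
The pilot alone does not attain this rate. In the uniform model with $r=1$ and
link $\sin$, its population value has entries $\tan(b_j)\prod_k\cos(b_k)$. If the
nonzero $b_j$ take the values $\tau$ and $\tau/2$ equally often, its bias is of
order $\tau^2$, although the link is analytic. For $\tau\asymp p^{-1/2}$, the
pilot thus loses the root-$n$ rate at $n_\ell\asymp p^3$. Algorithm~\ref{alg}
keeps it until $n_\ell\asymp p^{\alpha+1}$.
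\end{remark}

The subspaces in Theorem~\ref{thm:lower}(a) are exceptional. To describe the
others, let $\bx'$ be an independent copy of $\bx$. Then
$N_{\rm eff}=1/\PP(\bx=\bx')$ is the effective number of covariate patterns.

\begin{assumption}[Binary design]\label{as:binary}
Each $x_j$ forms its own block and takes two values in $[-K,K]$, at distance at
least one. Given the other coordinates, each value has probability at least
$\kappa$.
\end{assumption}

This implies $N_{\rm eff}\ge(1-\kappa)^{-p}$. Haar measure below is the uniform
law on $p\times r$ matrices with orthonormal columns.

\begin{theorem}[Typical subspaces]\label{thm:generic}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that Assumptions~\ref{as:design}, \ref{as:score}
and~\ref{as:binary} hold with $\zeta\le\zeta_0$. There is a set $\mathcal G$,
determined by the design and of Haar measure at least $1-Cp^{-1/4}$, such that
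the following holds. For every $\bB\in\mathcal G$ and every link and noise
satisfying Assumption~\ref{as:link}, the estimator of Theorem~\ref{thm:upper}
satisfies, with probability at least $1-\delta$,
\[
\dist(\widehat\bB,\bB)\le C_\delta\Big\{\sqrt{p/n_\ell}+n^{-\alpha/r}+(p^2/N_{\rm eff})^{\alpha/r}\Big\}.
\]
\item[(b)] In the uniform model with $p\ge r+2$, let $\mathcal G$ be any set of
Haar measure at least $3/4$. Every estimator $\widetilde\bB$ satisfies
\[
\sup\PP\Big\{\dist(\widetilde\bB,\bB)\ge c\,p^{-1/2}\big(p^{r/2}2^pn_\ell\big)^{-\alpha/(2\alpha+r)}\Big\}\ge\frac14,
\]
where the supremum is over $\bB\in\mathcal G$ and links satisfying
Assumption~\ref{as:link}.
\end{enumerate}
\end{theorem}

\begin{remark}
Consider the uniform model with $n_\ell=2^{bp}$ and $p\to\infty$. Assume
$\alpha\ge r/2$ or $n\ge2^p$. If $b<2\alpha/r$, part (a) gives the rate
$\sqrt{p/n_\ell}$. If $b>2\alpha/r$, the lower bound in part (b) exceeds
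$\sqrt{p/n_\ell}$ by the factor $2^{\{(br-2\alpha)/(4\alpha+2r)+o(1)\}p}$. The
exponent $2\alpha/r$ is therefore a sharp threshold.
\end{remark}

\section{Limitations and Future Work}\label{sec:limits}

Three restrictions remain. First, the upper bounds need a full-rank $\bM_1$, a
working score of constant accuracy, and a fixed $r$. The constants are not
optimized, and we have not evaluated the algorithm numerically.

Second, every discrete effect must be below the constant $\tau_0$. A larger
effect can split the index into groups with disjoint supports, and an overlap
condition like that of \citet{horowitz1996} is then needed.

Third, some regimes are not settled. We do not show that the term
$n^{-\alpha/r}$ is necessary when it dominates. The threshold in
Theorem~\ref{thm:generic} is shown to be sharp only for the uniform design, and
the exact rate beyond it is open.

\appendix
\section{Proofs of Main Results}

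\subsection{Technical Lemmas}

Assumption~\ref{as:design} is in force in this subsection. It gives, for all $j$
and $\bv$,
\begin{equation}\label{eq:xi}
\|\bB^\T\bxi_j\|\le K\tau_j,\qquad
\|\bb_j\|\,|\bv^\T\bxi_j|\le K\tau_j\|\bv_{I_j}\|,\qquad
\sum_j\|\bv_{I_j}\|^2\le K\|\bv\|^2 .
\end{equation}
For any random vectors $\bw$ and $\bu$, the Cauchy--Schwarz inequality applied to
each column gives
\begin{equation}\label{eq:cs}
\|\EE\bw\bu^\T\|\le\|\EE\bw\bw^\T\|_{\rm op}^{1/2}\,(\EE\|\bu\|^2)^{1/2}.
\end{equation}

Let $\bg\sim N(\bm0,\bI_r)$ be independent of everything else, and let $\gamma_h$
be the density of $h\bg$. For a function $\psi$ of $\bx$, put
$f_{\psi,h}(\bu)=\EE\{\psi\,\gamma_h(\bu-\bz)\}$. Thus
$\int\Phi f_{\psi,h}=\EE\{\psi\,\Phi(\bz+h\bg)\}$ for bounded $\Phi$. If
$\EE\psi^2\le C$ and $h\le1$, then
\begin{equation}\label{eq:tail}
\int_{\|\bu\|>R}|f_{\psi,h}|\le\EE\big(|\psi|\,\|\bz+h\bg\|\big)/R\le C/R .
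\end{equation}
Let $\Psi$ consist of the constant $1$ and the functions $\bv^\T\bx$ with
$\|\bv\|\le1$. Define
\[
\omega(h,a)=\sup_{\psi\in\Psi}\|f_{\psi,h}-f_{\psi,a}\|_{L^1}.
\]
This is small when neither the law of $\bz$ nor the regression of $\bx$ on $\bz$
has structure between the scales $h$ and $a$.

\begin{lemma}[Discrete constancy lemma]\label{lem:const}
There is $C_0\ge1$ such that, for $0<h\le a\le1$,
\[
\omega(h,a)\le C_0\{a+a^{-2r-1}\tau(\bB)/h\}.
\]
\end{lemma}

For $\theta\in(0,1)$, put $a_\theta=\theta/(4C_0)$ and
\[
\rho_\theta(\bB)=\inf\{\rho\in(0,a_\theta]:\ \omega(h,a_\theta)\le\theta\text{ for all }h\in[\rho,a_\theta]\}.
\]
Lemma~\ref{lem:const} gives
\begin{equation}\label{eq:rho}
\omega(h,a_\theta)\le\theta/2\quad\text{for }C_\theta\tau(\bB)\le h\le a_\theta,
\qquad\text{and hence}\qquad\rho_\theta(\bB)\le C_\theta\tau(\bB).
\end{equation}

\begin{lemma}[Typical subspaces]\label{lem:haar}
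Let Assumption~\ref{as:binary} hold and let $\bB$ be Haar distributed. With
probability at least $1-C_\theta p^{-1/4}$, we have
$\bar\tau(\bB)\le C\sqrt{\log p/p}$ and
$\rho_\theta(\bB)\le(p^2/N_{\rm eff})^{1/r}$.
\end{lemma}

For the next lemma, $\PP_N$ is the empirical mean over $N$ independent copies of
$\bx$, and $\|u\|_N^2=\PP_N\|u\|^2$. Given an index $\hz$ and a bandwidth $h$, let
$\Pi$ be the orthogonal projection, for $\|\cdot\|_N$, onto the functions of $\hz$
that are polynomials of degree at most $d$ on each cube of $h\mathbb Z^r$.

\begin{lemma}[Fine regressions are smooth]\label{lem:proj}
Let $\Lambda\ge2$, $\Lambda'\ge1$ and $a\in(0,1]$. There are $c'\in(0,a]$ and $C'$,
which may also depend on $\Lambda,\Lambda',a$, with the following property.
Suppose that
\[
h\le c',\qquad 0\le\eta\le\Lambda^{-32}h,\qquad\omega(\Lambda^{-32}h,a)\le\Lambda^{-16}.
\]
Let $\hz=\bL(\bz-\eta\bD^\T\bx)$, where $\|\bD\|\le1$ and the singular values of
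$\bL$ lie in $[1,2]$. For each $\|\bv\|\le1$ there is a function $m$ with
$\|m\|_{C^2}\le C'$ such that, for any $H$ bounded by $1$ with Lipschitz constant
at most $\Lambda'$,
\[
\big\|\Pi\big[H(\bz)\{\bv^\T\bx-m(\bz)\}\big]\big\|_N\le C\Lambda^{-3/4}
\]
with probability at least $1-C'(Nh^r)^{-1/(r+2)}$. The constant $C$ does not
depend on $\Lambda,\Lambda',a$.
\end{lemma}

\begin{lemma}[Approximate Stein identity]\label{lem:stein}
Let $\|\bv\|\le1$, $R\ge1$ and $\|H\|_{C^2},\|m\|_{C^2}\le R$. There is
$\bm c\in\RR^r$ with $\|\bm c\|\le CR^2$ and
\[
\big\|\EE\big[\bs(\bx)H(\bz)\{\bv^\T\bx-m(\bz)\}\big]-\bv\,\EE H(\bz)-\bB\bm c\big\|\le CR^2\bar\tau(\bB).
\]
\end{lemma}

These lemmas are proved in the last subsection.

\subsection{Proof of Proposition~\ref{prop:no}}

The function $\bm W(\bt)=\EE\{\bw(\bx)e^{i\bt^\T\bx}\}$ is analytic and
$2\pi$-periodic in each coordinate. By hypothesis, $t_kW_j(\bt)=t_jW_k(\bt)$ on an
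open set, and hence everywhere. For $k\ne j$, replace $t_k$ by $t_k+2\pi$ and
subtract. This gives $2\pi W_j(\bt)=0$. So $\bm W\equiv\bm0$, and $\bw(\bx)=\bm0$
almost surely.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We show that, for a suitable constant $\theta$, with probability at least
$1-\delta$,
\begin{equation}\label{eq:master}
\dist(\widehat\bB,\bB)\le C_\delta\{\eta_*+\rho_\theta(\bB)^\alpha\}.
\end{equation}
The theorem then follows from \eqref{eq:rho}. Since $\dist\le\sqrt{2r}$, we may
assume that $n_\ell/p$ exceeds any constant depending on $\delta$. Put
$\alpha'=\min(\alpha,2)$, so that $\nabla\cF$ is $(\alpha'-1)$-H\"older. The
constants are fixed at the end of Step 2, with $\eta_0\le1/2$.

\medskip\noindent\emph{Step 1: the pilot.}
By \eqref{eq:score}, the $j$-th row of $\EE\bs\by^\T$ is
$\bb_j^\T\EE\nabla\cF(\bz+\bB^\T\bxi_j)$. Hence
$\|\EE\bs\by^\T-\bB\bM_1\|\le C\bar\tau^{\alpha'-1}$. By \eqref{eq:cs}, replacing
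$\bs$ by $\hs$ changes the mean by at most $C\zeta$. Moreover,
$\EE\|\widehat\bM-\EE\widehat\bM\|^2\le Cp/n_\ell$. If $\tau_0$ and $\zeta_0$ are
small in terms of $\eta_0$, then with probability at least $1-\delta/2$,
\[
e:=\|\widehat\bM-\bB\bM_1\|\le\kappa\eta_0/4 .
\]
We condition on a pilot sample with this property. The Eckart--Young theorem
gives $\|(\bI-\bU\bU^\T)\widehat\bM\|\le e$. Therefore
$\|(\bI-\bU\bU^\T)\bB\|\le2e/\kappa\le\eta_0/2$, and the singular values of
$\bO=\bU^\T\bB$ lie in $[1/2,1]$. Put $\bB_*=\bB\bO^{-1}$. Then
\[
\bU^\T\bB_*=\bI,\qquad\|\bB_*-\bB_0\|\le\eta_0 .
\]
Since $\|\bA-\bO\bM_1\|\le e$, we have $\sigma_r(\bA)\ge\kappa/4$. The transformed
response $\widetilde\by\in\RR^r$ thus has link $\tF=(\bA^+)^\T\cF$, and
\begin{equation}\label{eq:pilot}
\|\tF\|_{C^\alpha}\le C,\qquad
\|\bO\,\EE\nabla\tF(\bz)-\bI\|=\|(\bO\bM_1-\bA)\bA^+\|\le\eta_0 .
\end{equation}

\medskip\noindent\emph{Step 2: one iteration.}
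Let $\Lambda$ be a large constant, $\theta=\Lambda^{-16}$ and $a=a_\theta$. In this
step $C'$ and $c'$ may depend on $\Lambda$, but $C$ may not. Condition on the
earlier batches, and write $\eta=\eta_{t-1}$, $h=h_t$, $N=N_t$ and
$\bm\Delta=\bB_*-\bB_{t-1}$. Suppose that
\begin{equation}\label{eq:hyp}
\|\bm\Delta\|\le\eta,\qquad\Lambda^{-32}h>\rho_\theta(\bB),\qquad n_t\ge p .
\end{equation}
We claim that $\|\bB_*-\bB_t\|\le\eta/2$, except with probability
\begin{equation}\label{eq:fail}
C'\big\{p/(n_t\eta^2)+(Nh^r)^{-1/(r+2)}\big\}.
\end{equation}

Put $\bD=\bm\Delta\bO/\eta$. Then $\|\bD\|\le1$, and $\bU^\T\bD=\bm0$ because
$\bU^\T\bB_{t-1}=\bI$. The current index satisfies
\[
\bO^\T\hz=\bz-\eta\bD^\T\bx .
\]
By mollifying $\nabla\tF$, choose an $r\times r$ matrix function $\bG$ with
$\|\bG-\nabla\tF\|_\infty\le1/\Lambda$, $\|\bG\|_\infty\le C$ and
$\|\bG\|_{C^2}\le C'$. Apply Lemma~\ref{lem:proj} with $\bL=(\bO^\T)^{-1}$ to each
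column of $\bD$. Its conditions on $h$ and $\eta$ are verified below. Collect the
resulting functions in $\bm m$, and set
\[
\bu=\bG(\bz)^\T\{\bD^\T\bx-\bm m(\bz)\},\qquad\bm\Phi=\tF+\eta\,\bG^\T\bm m .
\]
Taylor's formula gives
\begin{equation}\label{eq:taylor}
\tF(\bz)=\bm\Phi(\bO^\T\hz)+\eta\bu+\bm e,\qquad
\|\bm e\|\le C\eta^{\alpha'}\|\bD^\T\bx\|^{\alpha'}+(\eta/\Lambda+C'\eta^2)\|\bD^\T\bx\| .
\end{equation}
Taylor expansion on each cube gives
$\|(I-\Pi)\bm\Phi(\bO^\T\hz)\|_N\le Ch^\alpha+C'\eta h$.

The following four events hold together, except with probability \eqref{eq:fail}.
\begin{enumerate}
\item[(i)] $\|\PP_N\hs\hs^\T\|_{\rm op}\le C$ and $\PP_N\|\bD^\T\bx\|^4\le C$.
For $N\ge p$, the first bound fails with probability at most $2e^{-N}$, by the
standard net argument for sub-Gaussian rows \citep[Section~4.6]{vershynin2018}.
The second fails with probability at most $C/N$, by Chebyshev's inequality.
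\item[(ii)] $\|\Pi\bu\|_N\le C\Lambda^{-3/4}$. This is Lemma~\ref{lem:proj}, applied
to each rescaled entry of $\bG$.
\item[(iii)] $\|\PP_N\hs\bu^\T-\EE\hs\bu^\T\|\le1/\Lambda$. This follows from
Chebyshev's inequality, since
$\EE\|\hs\|^2\|\bu\|^2\le\sum_j(\EE\widehat s_j^{\,4}\,\EE\|\bu\|^4)^{1/2}\le C'p$.
\item[(iv)] $\|n_t^{-1}\sum_{\rm labeled}\bw_i\widetilde\by_i^\T-\PP_N\bw\tF(\bz)^\T\|\le\eta/\Lambda$.
Given the unordered covariates of the batch, the labeled points form a simple
random sample, and the errors are independent and centered. The conditional mean
square of the left side is thus at most $C\|\bw\|_N^2/n_t\le C\|\hs\|_N^2/n_t$.
Its expectation is at most $Cp/n_t$.
\end{enumerate}
As $\bw=(I-\Pi)\hs$ and $\Pi$ is self-adjoint,
$\PP_N\bw\tF^\T=\PP_N\hs\{(I-\Pi)\tF\}^\T$. Insert \eqref{eq:taylor}, and use
\eqref{eq:cs} for $\PP_N$ together with (i)--(iii). This gives
\[
\|\PP_N\bw\tF^\T-\eta\,\EE\hs\bu^\T\|\le C(\eta\Lambda^{-3/4}+h^\alpha)+C'\eta(h+\eta^{\alpha'-1}).
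\]
By Lemma~\ref{lem:stein} and \eqref{eq:cs}, there is a matrix $\bm C$ with
$\|\bm C\|\le C'$ and
\[
\|\EE\hs\bu^\T-\bD\,\EE\bG(\bz)-\bB\bm C\|\le C'(\bar\tau+\zeta).
\]
Multiplication by $\bI-\bU\bU^\T$ fixes $\bD$ and reduces $\bB\bm C$ to norm at
most $C'\eta_0$. By \eqref{eq:pilot}, $\eta\bD\,\EE\bG=\bm\Delta\bO\,\EE\bG$ is
within $\eta(\eta_0+1/\Lambda)$ of $\bm\Delta$. With (iv), we obtain
\[
\|\bm\Gamma_t-\bm\Delta\|\le C_1(\eta\Lambda^{-3/4}+h^\alpha)
+C'\eta\,(h+\eta^{\alpha'-1}+\eta_0+\bar\tau+\zeta),
\]
where $C_1$ does not depend on $\Lambda$.

We now fix the constants, in this order.
\begin{itemize}
\item Choose $\Lambda$ and $c_1$ with $C_1\Lambda^{-3/4}\le1/8$ and
$C_1c_1^\alpha\le1/8$.
\item Choose $\eta_0$ so that, for all $\eta\le\eta_0$ and $h=c_1\eta^{1/\alpha}$,
we have $h\le c'$, $\eta\le\Lambda^{-32}h$ and
$C'(h+\eta^{\alpha'-1}+\eta_0)\le1/8$. This is possible because $\alpha>1$.
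\item Choose $\tau_0$ and $\zeta_0$ so that $C'(\tau_0+\zeta_0)\le1/8$ and Step 1
applies.
\end{itemize}
Then $\|\bm\Gamma_t-\bm\Delta\|\le\eta/2$. The algorithm projects $\bm\Gamma_t$
onto the ball of radius $\eta$, which contains $\bm\Delta$. This does not increase
the distance to $\bm\Delta$, and the claim follows.

\medskip\noindent\emph{Step 3: all iterations.}
Put $k=T-t$. We have $\eta_{t-1}\ge2^k\eta_*$, and in particular $n_\ell\ge4^kp$.
For $k\ge5$ it follows that $n_t\ge n_\ell/\{4(k+2)^2\}\ge p$ and
$N_t\ge n/\{4(k+2)^2\}$. So \eqref{eq:fail} is at most
\[
C(k+2)^24^{-k}+C\{(k+2)^22^{-kr/\alpha}\}^{1/(r+2)} .
\]
Choose $k_0\ge5$, depending on $\delta$, so that the sum of this over $k\ge k_0$ is
at most $\delta/2$. Let $t_*$ be the largest $t\in[1,T-k_0]$ with
$\Lambda^{-32}h_t>\rho_\theta(\bB)$, and let $t_*=0$ if there is none. By
induction, $\|\bB_*-\bB_{t_*}\|\le\eta_{t_*}$ with overall probability at least
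$1-\delta$. The remaining steps have total length at most $2\eta_{t_*}$. Hence
$\|\bB_*-\bB_T\|\le3\eta_{t_*}$.

If $t_*\ge T-k_0$, then $\eta_{t_*}\le2^{k_0+1}\eta_*$. Otherwise
$h_{t_*+1}\le\Lambda^{32}\rho_\theta(\bB)$, and so
$\eta_{t_*}\le C\rho_\theta(\bB)^\alpha$. Finally,
\[
\dist(\widehat\bB,\bB)\le\sqrt2\,\|(\bI-\widehat\bB\widehat\bB^\T)\bB\|
=\sqrt2\,\|(\bI-\widehat\bB\widehat\bB^\T)(\bB_*-\bB_T)\bO\|\le3\sqrt2\,\eta_{t_*}.
\]
This proves \eqref{eq:master}.\qed

\subsection{Proof of Corollary~\ref{cor:id}}

With zero noise, the two models generate the same data. For $\delta=1/3$, both
conclusions of Theorem~\ref{thm:upper} hold together with positive probability.
Apply the triangle inequality and let $n_\ell\to\infty$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\cF_0(\bz)=(\sin z_1,\dots,\sin z_r)^\T$. In the uniform model,
$\EE\cos(\bb^\T\bx)\ge1-\|\bb\|^2/2$. So $(\cF_0,\bB)$ satisfies
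Assumption~\ref{as:link} for every $\bB$.

(a) Put $m=\lceil\tau^{-2}\rceil$, $\lambda=(4m+1)^{-1/2}$ and $\eta=\lambda^\alpha$.
Then $\tau/3\le\lambda\le\tau/2$ and $r(m+1)\le p$. Let $\bB$ have columns with
disjoint supports, each a copy of $\lambda(2,\dots,2,1)^\T\in\RR^{m+1}$. Call the
first column $\bb$, and let it use coordinates $1,\dots,m+1$. Then
$\bb^\T\bx/\lambda\equiv2m+x_{m+1}\pmod4$. Hence the function
\[
\sigma(z)=\sin\{\tfrac\pi2(z/\lambda-2m)\}
\]
satisfies $\sigma(\bb^\T\bx)=x_{m+1}$ and $\sigma'(\bb^\T\bx)=0$ on the whole
cube. Put $\bb'=\bb+\eta\be_{m+1}$ and
\[
f(z)=\cos\eta\,\sin z+\sin\eta\;\sigma(z)\cos z .
\]
On the cube, $f(\bb^\T\bx)=\sin(\bb'^\T\bx)$ and $f'(\bb^\T\bx)=\cos(\bb'^\T\bx)$.
Also $\|f\|_{C^\alpha}\le C(1+\eta\lambda^{-\alpha})\le C$.

The first model uses $\bB$, with $f$ as the first component of the link. The
second replaces $\bb$ by $\bb'/\|\bb'\|$ and uses $\sin(\|\bb'\|z)$ as the first
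component. The other components are those of $\cF_0$. The two regression
functions coincide. Since $1\le\|\bb'\|^2\le3/2$, both matrices $\bM_1$ are
diagonal with entries at least $1/4$. All rows of both bases have norm at most
$2\lambda\le\tau$. The distance between the subspaces is at least
$\eta(1-\lambda^2)^{1/2}/\|\bb'\|\ge\eta/2$.

(b) By (a), no estimator is within $\eta/5$ of both subspaces, so one of the two
models gives error at least $\eta/5$ with probability at least $1/2$. It remains
to prove the same for $\sqrt{p/n_\ell}$.

Give the columns of $\bB$ disjoint supports of size $k=\lfloor p/r\rfloor\ge81$,
and let all but the first be constant on their supports. Put
$k_2=\lfloor k/2\rfloor$, $k_1=k-k_2$ and $\beta=c\sqrt{p/n_\ell}\le1/2$. For
$\bm\nu\in\{-1,1\}^{k_2}$, let the first column be
\[
\big(\sqrt{(1-\beta^2)/k_1}\;\bm1,\ \beta\bm\nu/\sqrt{k_2}\big).
\]
All rows have norm at most $\sqrt{3r/p}\le\tau$. There are at least $2^{k_2/8}$
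sign vectors at mutual Hamming distance at least $k_2/8$
\citep[Lemma~2.9]{tsybakov2009}. Their subspaces are at mutual distance at least
$\beta/\sqrt2$. With the link $\cF_0$, the Kullback--Leibler divergence between
any two samples is at most $2n_\ell\beta^2=2c^2p$. Since $k_2\ge40$ and
$k_2\ge p/(3r)$, Fano's inequality gives error at least $\beta/3$ with
probability at least $1/2$ when $c$ is small.\qed

\subsection{Proof of Theorem~\ref{thm:generic}}

(a) Combine \eqref{eq:master} with Lemma~\ref{lem:haar}. For large $p$ that lemma
also gives $\bar\tau(\bB)\le\tau_0$. For bounded $p$, enlarge $C$ and take
$\mathcal G=\emptyset$.

(b) Let $\bB$ be Haar distributed. Obtain $\bB'$ by rotating its first column
through an angle $\eta\le p^{-1/2}$ toward a uniform unit vector orthogonal to
$\cS(\bB)$. Then $\bB'$ is Haar distributed, $\dist(\bB,\bB')\ge\eta/2$, and
$\|(\bB-\bB')^\T\bx\|\le\eta\sqrt p$ on the cube.

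Put $h=(\eta\sqrt p)^{1/\alpha}$. Call a vertex $\bx$ isolated if
$\|\bB'^\T(\bx-\bx')\|>2h$ for every other vertex $\bx'$. For a unit vector $\bv$,
the density of $\bB'^\T\bv$ is at most $Cp^{r/2}$, because $p\ge r+2$. The
expected fraction of non-isolated vertices is therefore at most $C2^pp^{r/2}h^r$.
With probability at least $3/4$, the fraction is at most four times this bound.
With probability at least $1/2$, both matrices lie in $\mathcal G$. Fix a pair
with both properties.

Let $\chi$ be smooth, supported in the unit ball and equal to one near the
origin. Define
\[
\cF_1(\bu)=\cF_0(\bu)+\sum_{\bx\text{ isolated}}\{\cF_0(\bB^\T\bx)-\cF_0(\bB'^\T\bx)\}\,
\chi\{(\bu-\bB'^\T\bx)/h\}.
\]
The bumps have disjoint supports, so
$\|\cF_1\|_{C^\alpha}\le C(1+\eta\sqrt p\,h^{-\alpha})\le C$. Their gradients vanish
at every point $\bB'^\T\bx$. Hence $(\cF_1,\bB')$ satisfies
Assumption~\ref{as:link}. Its regression function equals that of $(\cF_0,\bB)$ at
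isolated vertices, and differs from it by at most $\eta\sqrt p$ elsewhere. The
Kullback--Leibler divergence between the samples is at most
\[
Cn_\ell\,2^pp^{r/2}(\eta\sqrt p)^{2+r/\alpha}.
\]
This is at most $1/2$ for
$\eta=c\,p^{-1/2}(p^{r/2}2^pn_\ell)^{-\alpha/(2\alpha+r)}$. By Pinsker's inequality,
one of the two models gives error at least $\eta/5$ with probability at least
$1/4$.\qed

\subsection{Proofs of Lemmas in the Appendix}

\noindent\textbf{Proof of Lemma~\ref{lem:const}.}
We derive from \eqref{eq:score} a differential identity for the weighted law of
$\bz$. We then combine a weak-type estimate with positivity. That second idea is
due to \citet{allard1986}; see also \citet{dephilippis2016}.

The function $u$ is the difference of the nonnegative functions
$(\sqrt{1+u^2}\pm u)/2$. So it suffices to treat $\psi=\varphi(\bv^\T\bx)$, where
$\|\bv\|\le1$ and $\varphi\ge0$ is $C^1$ with $|\varphi'|\le1$ and
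$\varphi(0)\le1$. Let $\mu(\cdot)=\EE\{\psi\mathbf 1(\bz\in\cdot)\}$ and
$\tau=\tau(\bB)$. Put $J=\{j:\tau_j\le\tau\}$ and
$\bm\Sigma=\sum_{j\in J}\bb_j\bb_j^\T$. Fix $k\le r$. Let
$c_j=\bb_j^\T\bm\Sigma^{-1}\be_k$ for $j\in J$, and $c_j=0$ otherwise. Then
$\sum_jc_j\bb_j=\be_k$ and $\|\bm c\|^2\le1/\kappa$.

For $\Phi\in C_c^\infty(\RR^r)$, apply \eqref{eq:score} to $\psi(\bx)\Phi(\bB^\T\bx)$,
multiply by $c_j$ and sum over $j$. With $\bz_j=\bz+\bB^\T\bxi_j$, this gives
\begin{align*}
\EE\{\psi\,\partial_k\Phi(\bz)\}
={}&\EE\{(\bm c^\T\bs)\psi\,\Phi(\bz)\}-\sum_jc_jv_j\EE\big[\varphi'\{\bv^\T(\bx+\bxi_j)\}\Phi(\bz_j)\big]\\
&-\sum_jc_j\EE\big[\{\psi(\bx+\bxi_j)-\psi(\bx)\}\,\bb_j^\T\nabla\Phi(\bz_j)\big]\\
&-\sum_jc_j\int_0^1\EE\big\{\psi(\bx)\,\bb_j^\T\nabla^2\Phi(\bz+u\bB^\T\bxi_j)\,\bB^\T\bxi_j\big\}\,du .
\end{align*}
The three lines integrate $\Phi$, $\nabla\Phi$ and $\nabla^2\Phi$ against finite
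signed measures. By \eqref{eq:xi} and the Cauchy--Schwarz inequality, their total
variations are at most $C$, $C\tau$ and $C\tau$. Thus, as distributions,
\[
\partial_k\mu=\nu_k+\sum_l\partial_l\nu_{kl}+\sum_{l,m}\partial_l\partial_m\nu_{klm},
\]
where the three kinds of measures obey these three bounds. Convolve with
$\gamma_h$, and move one derivative in the last sum onto $\gamma_h$. The function
$f=f_{\psi,h}$ then satisfies
\[
\partial_kf=g_k+\sum_l\partial_le_{kl},\qquad
\|g_k\|_{L^1}\le C,\qquad\|e_{kl}\|_{L^1}\le C\tau/h,
\]
and all these functions lie in $L^1\cap L^2$.

We may assume $h<a$. Put $b^2=a^2-h^2$ and $f_a=f*\gamma_b=f_{\psi,a}$. In Fourier
variables,
$\|\bt\|^2\widehat f=-i\sum_kt_k\widehat g_k+\sum_{k,l}t_kt_l\widehat e_{kl}$.
Multiplying by $(1-e^{-b^2\|\bt\|^2/2})/\|\bt\|^2$ gives $f-f_a=u_1+u_2$, with
\[
u_1=-\frac12\sum_k\int_0^{b^2}(\partial_k\gamma_{\sqrt u})*g_k\,du,\qquad
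u_2=\sum_{k,l}R_{kl}(e_{kl}-e_{kl}*\gamma_b).
\]
Here $R_{kl}$ is the operator with multiplier $t_kt_l/\|\bt\|^2$. Since
$\|\partial_k\gamma_{\sqrt u}\|_{L^1}\le u^{-1/2}$, we have $\|u_1\|_{L^1}\le Ca$.
The operator $R_{kl}$ is of weak type $(1,1)$: the Lebesgue measure of
$\{|R_{kl}e|>\lambda\}$ is at most $C\|e\|_{L^1}/\lambda$
\citep[Theorem~6.2.7]{grafakos2014}. So $\{|u_2|>\lambda\}$ has measure at most
$C\tau/(h\lambda)$.

The functions $f$ and $f_a$ are nonnegative and have the same integral. Hence
\[
\|f-f_a\|_{L^1}=2\int(f_a-f)_+\le2\|u_1\|_{L^1}+2\int\min(f_a,|u_2|).
\]
Split the last integral over three sets: the exterior of the ball of radius
$1/a$, the part of the ball where $|u_2|\le\lambda$, and the rest. By
\eqref{eq:tail} and $\|f_a\|_\infty\le Ca^{-r}$, it is at most
$Ca+Ca^{-r}\lambda+Ca^{-r}\tau/(h\lambda)$. Take $\lambda=a^{r+1}$.\qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:haar}.}
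Lemma~\ref{lem:const} handles the coarse scales. For the fine scales we average a
Fourier energy over projections, as in \citet{kaufman1968}. We may assume that
$p$ is large in terms of $\theta$.

Write $\bB=\bG(\bG^\T\bG)^{-1/2}$, where $\bG$ has independent $N(0,1/p)$ entries.
With probability at least $1-C/p$, the singular values of $\bG$ lie in $[1/2,2]$
and its rows have norm at most $C\sqrt{\log p/p}$. We work on this event, on which
the bound on $\bar\tau$ holds. Put $h_0=p^{-3/8}$ and
$\rho=(p^2/N_{\rm eff})^{1/r}$. For large $p$ we have
$\max\{\rho,C_\theta\bar\tau\}\le h_0\le a_\theta$. By \eqref{eq:rho}, it suffices
to show that $\omega(h,h_0)\le\theta/2$ for $\rho\le h\le h_0$.

Define
\[
S(\bt)=\big|\EE e^{i\bt^\T\bG^\T\bx}\big|^2+\big\|\EE\bx e^{i\bt^\T\bG^\T\bx}\big\|^2
=\EE\big\{(1+\bx^\T\bx')e^{i\bt^\T\bG^\T(\bx-\bx')}\big\},
\]
where the expectations are taken with $\bG$ fixed, and
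\[
W=\int S(\bt)\min(1,h_0^4\|\bt\|^4)\,e^{-\rho^2\|\bt\|^2/4}\,d\bt .
\]
For $\rho\le h\le h_0$,
\[
0\le e^{-h^2\|\bt\|^2/2}-e^{-h_0^2\|\bt\|^2/2}\le e^{-\rho^2\|\bt\|^2/2}\min(1,h_0^2\|\bt\|^2).
\]
Plancherel's theorem and the substitution $\bt\mapsto(\bG^\T\bG)^{-1/2}\bt$ give
$\|f_{\psi,h}-f_{\psi,h_0}\|_{L^2}^2\le CW$ for all $\psi\in\Psi$. With
\eqref{eq:tail}, for every $R\ge1$,
\begin{equation}\label{eq:W}
\omega(h,h_0)\le CR^{r/2}W^{1/2}+C/R .
\end{equation}

Averaging over $\bG$ gives
$\EE_{\bG}S(\bt)\le Cp\,\EE\exp\{-\|\bt\|^2\|\bx-\bx'\|^2/(2p)\}$. By
Assumption~\ref{as:binary}, the Hamming distance between $\bx$ and $\bx'$
stochastically dominates a binomial variable with parameters $p$ and $\kappa$. So
it is below $\kappa p/2$ with probability at most $e^{-\kappa p/8}$. Separate the
cases where this distance is at least $\kappa p/2$, is smaller but positive, or is
zero. We obtain
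\[
\EE_{\bG}W\le Cp\big\{h_0^4+p^{r/2}e^{-\kappa p/8}+\rho^{-r}/N_{\rm eff}\big\}\le Cp^{-1/2}.
\]
Thus $W\le p^{-1/4}$ with probability at least $1-Cp^{-1/4}$. Take
$R=4C/\theta$ in \eqref{eq:W}.\qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:proj}.}
Put $\beta=\Lambda^{-32}$ and $\bz_a=\bz+a\bg$.

\smallskip\noindent\emph{Step 1: the function $m$.}
Let $f_1=f_{1,a}$ and $f_{\bv}=f_{\bv^\T\bx,a}$. Then $m^*=f_{\bv}/f_1$ satisfies
$m^*(\bz_a)=\EE(\bv^\T\bx\mid\bz_a)$. Let $m^0=f_{\bv}/(f_1+\lambda)$, with
$\lambda=\Lambda^{-14(r+1)}$. By \eqref{eq:tail} with $R=\Lambda^{14}$,
\[
\EE|m^*-m^0|(\bz_a)\le K\Big(\int\frac{\lambda f_1}{f_1+\lambda}\Big)^{1/2}
\le C(\lambda R^r+R^{-1})^{1/2}\le C\Lambda^{-7}.
\]
Let $m$ be $m^0$ composed with a smooth truncation that is the identity on
$[-\Lambda,\Lambda]$, is bounded by $2\Lambda$, and moves each point $u$ by at most
$|u|$. Since $|m^0|\le|m^*|$ and $\EE m^*(\bz_a)^8\le K^8$,
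\begin{equation}\label{eq:m}
\EE|m^*-m|(\bz_a)\le C\Lambda^{-7},\qquad\|m\|_\infty\le2\Lambda,\qquad\|m\|_{C^2}\le C'.
\end{equation}

\noindent\emph{Step 2: replacing $\hz$ by $\bL\bz_a$.}
Let $\mathcal P$ be the set of functions bounded by one that are polynomials of
degree at most $2d$ on each cube of $h\mathbb Z^r$. They are $C/h$-Lipschitz on
each cube. We claim that, for $f\in\mathcal P$, $\psi\in\Psi$ and bounded
Lipschitz $H_1$,
\begin{equation}\label{eq:transfer}
\big|\EE\{\psi H_1(\bz)f(\hz)\}-\EE\{\psi H_1(\bz_a)f(\bL\bz_a)\}\big|
\le C\Lambda^{-8}\|H_1\|_\infty+Ch\operatorname{Lip}(H_1).
\end{equation}
Put $\bz'=\bz+\beta h\bg$. Then $\EE\|\hz-\bL\bz'\|\le C\beta h$. Let $\mathcal N$
be the set of points within $\sqrt\beta h$ of a face of the grid. Given $\bx$, each
coordinate of $\bL\bz_a$ is normal with standard deviation at least $a\ge h$. So
$\PP(\bL\bz_a\in\mathcal N)\le C\sqrt\beta$. The bound on $\omega$ then gives
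$\PP(\bL\bz'\in\mathcal N)\le C\Lambda^{-16}$.

By Markov's inequality, except with probability $C\Lambda^{-16}$, the points
$\hz$ and $\bL\bz'$ therefore lie in one cube and within $\sqrt\beta h$ of each
other. Hence $\EE|f(\hz)-f(\bL\bz')|^2\le C\Lambda^{-16}$. So replacing
$H_1(\bz)f(\hz)$ by $H_1(\bz')f(\bL\bz')$ costs at most the right side of
\eqref{eq:transfer}. Replacing $\bz'$ by $\bz_a$ then costs at most
$\|H_1\|_\infty\,\omega(\beta h,a)$. This proves the claim.

Put $u=H(\bz)\{\bv^\T\bx-m(\bz)\}$. Apply \eqref{eq:transfer} with
$(\psi,H_1)=(\bv^\T\bx,H)$ and with $(\psi,H_1)=(1,Hm)$. Condition on $\bz_a$ and
use \eqref{eq:m}. If $c'$ is small enough, we get
\begin{equation}\label{eq:pop2}
|\EE\{f(\hz)u\}|\le C\Lambda^{-7}\qquad\text{for all }f\in\mathcal P .
\end{equation}
The density of $\bL\bz_a$ has a gradient of $L^1$ norm at most $C/a$. If
$f\in\mathcal P$ integrates to zero over every cube, the $L^1$ Poincar\'e
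inequality on each cube gives $|\EE f(\bL\bz_a)|\le Ch/a$. For small $c'$,
\eqref{eq:transfer} then yields
\begin{equation}\label{eq:pop1}
|\EE f(\hz)|\le C\Lambda^{-7}\qquad\text{for all such }f .
\end{equation}

\noindent\emph{Step 3: the sample.}
Let $\bm\varphi$ be the vector of monomials of degree at most $d$ on $[0,1]^r$.
Its Gram matrix $\bm H_0=\int\bm\varphi\bm\varphi^\T$ has smallest eigenvalue
$\lambda_0>0$. For a cube $Q$, let $\bm\varphi_Q$ be the copy of $\bm\varphi$
rescaled to $Q$, evaluated at $\hz$, and zero if $\hz\notin Q$. Put
$p_Q=\PP_N(\hz\in Q)$ and
\[
S_1=\sum_Q\|\PP_N\bm\varphi_Q\bm\varphi_Q^\T-p_Q\bm H_0\|,\qquad
S_2=\sum_Q\|\PP_N\bm\varphi_Qu\| .
\]
Consider the same sums with $\EE$ in place of $\PP_N$. Treat each entry
separately and choose a sign on each cube. Then \eqref{eq:pop1} and
\eqref{eq:pop2} bound both population sums by $C\Lambda^{-7}$.

We may assume $Nh^r\ge1$. Let $R=(Nh^r)^{1/(r+2)}$. At most $C(R/h)^r$ cubes meet
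the ball of radius $R$. Bound the sampling error by its standard deviation on
these cubes, and by its first moment on the others. Since $\EE u^8\le C\Lambda^8$
and $\EE\|\hz\|^2\le C$, the expected difference between each $S_k$ and its
population version is at most
\[
C\Lambda\big\{(R/h)^{r/2}N^{-1/2}+R^{-1}\big\}\le C\Lambda/R .
\]
By the Markov and Chebyshev inequalities, with probability at least $1-C'/R$,
\[
S_1,S_2\le C\Lambda^{-7},\qquad\PP_Nu^4\le C\Lambda^4 .
\]

Call an occupied cube good if its term in $S_1$ is at most $\lambda_0p_Q/2$. The
other cubes have total empirical mass at most $2S_1/\lambda_0$. As $\Pi$ acts on
each cube separately, they contribute at most
$(\PP_Nu^4)^{1/2}(2S_1/\lambda_0)^{1/2}$ to $\|\Pi u\|_N^2$.

A good cube has Gram matrix at least $(\lambda_0p_Q/2)\bI$. It contributes at most
$Cp_Qy_Q^2$, where $y_Q=\|\PP_N\bm\varphi_Qu\|/p_Q$. We have $\sum_Qp_Qy_Q=S_2$,
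and $\sum_Qp_Qy_Q^4\le C\,\PP_Nu^4$ by Jensen's inequality. H\"older's inequality
now gives
\[
\|\Pi u\|_N^2\le CS_2^{2/3}(\PP_Nu^4)^{1/3}+CS_1^{1/2}(\PP_Nu^4)^{1/2}\le C\Lambda^{-3/2}.
\]
This proves the lemma.\qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:stein}.}
For $\phi(\bx)=H(\bz)\{\bv^\T\bx-m(\bz)\}$,
\[
\partial_j\phi(\bx)=v_jH(\bz)+\bb_j^\T\{(\bv^\T\bx)\nabla H(\bz)-\nabla(Hm)(\bz)\}.
\]
Let $\bm c$ be the expectation of the vector in braces, so that
$\|\bm c\|\le CR^2$. By \eqref{eq:xi},
\[
\EE|\partial_j\phi(\bx+\bxi_j)-\partial_j\phi(\bx)|
\le CR^2\tau_j\big(|v_j|+\|\bb_j\|+\|\bv_{I_j}\|\big).
\]
Apply \eqref{eq:score} and take the Euclidean norm over $j$.\qed

\end{document}
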